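\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELpp}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\ci}{\sqsubseteq}
\newcommand{\ran}{\mathsf{ran}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{A Dichotomy for Range Restrictions in \ELpp,\\
with Unconditional Lower Bounds on Deterministic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic \ELpp\ underlies OWL~2 EL because its subsumption problem takes polynomial time. This leaves two questions: how small the polynomial can be, and how freely range restrictions can be combined with role inclusions. We relate both to one parameter. The \emph{memory} $d$ of a set of role axioms is the number of final steps of a path that determine which range restrictions apply at its end. The condition adopted in OWL~2 EL is $d=1$. For \ELpp\ without concrete domains, and for every class of role boxes closed under disjoint copies and new subroles, we prove that subsumption is polynomial if and only if the memory is bounded. For memory $d$ we give an $O(n^{3d+1})$ algorithm and show that no deterministic word RAM algorithm takes time $O(n^{d+1-\varepsilon})$. If the class also admits arbitrary role inclusions for new roles, the lower exponent rises to $2d+1$. In particular, \ELpp\ with unrestricted role inclusions has no deterministic $O(n^{3-\varepsilon})$ reasoner, even without range restrictions. None of these results assumes an unproved hypothesis.
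\end{abstract}

\section{Introduction}
Ontologies in medicine and biology have grown far too large to inspect by hand, and their users depend on reasoners to work out what the axioms imply. The logic \ELpp\ was designed for this setting \cite{BBL05}. It offers conjunction, existential restrictions, nominals and role inclusions while keeping subsumption polynomial, and it became the basis of the OWL~2 EL profile \cite{OWL}.

Ileri et al.\ \cite{VEL} verified an \ELpp\ reasoner, VEL, in Coq and repaired the completeness argument along the way. Their proposed next steps include adding range restrictions and making the reasoner faster. Both steps have limits. Range restrictions together with arbitrary role inclusions make subsumption undecidable. Baader et al.\ \cite{BBL08} recover tractability through a syntactic condition, which OWL~2 EL adopts. That condition rejects natural pairs of axioms such as
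\begin{align}
\mathsf{hasParent}\circ\mathsf{hasBrother}&\ci\mathsf{hasUncle}, & \ran(\mathsf{hasUncle})&\ci\mathsf{Uncle},\label{uncle}\\
\mathsf{locatedIn}\circ\mathsf{partOf}&\ci\mathsf{locatedIn}, & \ran(\mathsf{locatedIn})&\ci\mathsf{Place},\label{place}
\end{align}
and it does not tell us which rejections are necessary. As for speed, the completion rules take time $O(n^4)$, but counting their inferences says nothing about reasoners that work in some other way.

We determine the boundary of tractability for all restrictions on role axioms that have two mild closure properties, and we bound the speed of every deterministic reasoner inside it. Axioms like (\ref{uncle}) can be admitted, at a provable price. No such restriction that admits (\ref{place}) is tractable.

\paragraph{Contributions}
A \emph{profile} is a class of role boxes closed under disjoint copies and new subroles. For \ELpp\ without concrete domains, deterministic word RAMs, and every $\varepsilon>0$, we prove the following.
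\begin{itemize}
\item Subsumption over role boxes of memory at most $d$ is decidable in time $O(n^{3d+1})$ (Theorem~\ref{upper}).
\item No profile of memory $d$ has an $O(n^{d+1-\varepsilon})$ algorithm. If the profile admits arbitrary role inclusions for new roles, it has no $O(n^{2d+1-\varepsilon})$ algorithm (Theorem~\ref{lower}).
\item A profile has polynomial subsumption exactly when its memory is finite (Corollary~\ref{dich}).
\item \ELpp\ with unrestricted role inclusions has no $O(n^{3-\varepsilon})$ algorithm, and \EL\ has no $O(n^{2-\varepsilon})$ algorithm (Corollary~\ref{cubic}).
\end{itemize}

\section{Related Work}
The \EL\ family has mostly been studied at the level of complexity classes. The closest result on range restrictions is that of Baader et al.\ \cite{BBL08} described above. Their tractable case is our memory~1.

\subsubsection*{Reasoning in OWL 2 EL}
Kr\"otzsch \cite{Kr10} gives Datalog calculi for OWL~EL and proves lower bounds on the arity of their predicates. Those bounds concern materialisation calculi, whereas ours concern all deterministic algorithms. Kazakov et al.\ \cite{KKS12} study the cost of nominals in practice. Our algorithm extends Kr\"otzsch's use of one auxiliary element per existential axiom. Like VEL's A-extension, it begins by asserting that the tested concept is nonempty.

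\subsubsection*{Unconditional Lower Bounds}
Diagonalization yields lower bounds of the form $n^{\Omega(k)}$ for pebble games \cite{AIK84}, $k$-consistency \cite{Be13} and Weisfeiler--Leman equivalence \cite{OAI26}. Closest to our bounds, Balasubramanian and Majumdar \cite{BM26} show that pushdown reachability needs essentially quadratic time on multitape Turing machines. Pushes and pops can be written as $P\ci\exists r.Q$ and $\exists r.P\ci Q$, so such a bound carries over to \EL\ on those machines. Our bounds allow random access and reach exponent~3 for \ELpp.

\subsubsection*{Techniques}
Our lower bounds use three ideas from elsewhere.
\begin{itemize}
\item \textbf{Cyclic circuits:} Heath, Kolesnikov and Ostrovsky \cite{HKO23} and Heath \cite{He23} simulate RAMs by circuits with cycles, using single-use memory and dynamically routed permutation networks. Lemma~\ref{sim} follows their plan. We prove it in full because we need a translation-invariant form.
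\item \textbf{Unique triangles:} We obtain conjunction from role composition using the graphs that Ruzsa and Szemer\'edi \cite{RS78} built from Behrend's sets \cite{Be46}.
\item \textbf{Diagonalization:} The last step is the argument behind the time hierarchy for RAMs \cite{CR73}.
\end{itemize}

\section{Formalization of \ELpp\ with Range Restrictions}
This section fixes the logic, the classes of role axioms that we classify, and the machine model.

\subsection{Language and Semantics}
Concepts are built from $\top$, $\bot$, concept names and nominals $\{o\}$ by $C\sqcap D$ and $\exists r.C$, with the usual semantics \cite{BBL05}. We omit concrete domains. The lower bounds remain true when they are added.

A \emph{role box} is a finite set of role inclusions $r_1\circ\dots\circ r_k\ci r$ with $k\ge1$ and range restrictions $\ran(r)\ci Z$ with $Z$ a concept name. The latter says that every $r$-edge ends in $Z$. A \emph{CBox} consists of a role box and finitely many concept inclusions. An \emph{instance} consists of a CBox $\C$ and a query $C\ci D$. It is \emph{positive} if the query holds in every model of $\C$. We write $n$ for its size.

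A word of role names \emph{reduces to} $r$ if it can be turned into $r$ by repeatedly replacing the left side of a role inclusion by its right side. When a labelled graph is closed minimally under the role inclusions, it has an $r$-edge from $x$ to $y$ exactly if some original walk from $x$ to $y$ has a label that reduces to $r$. This is the information recorded by VEL's role trees.

\subsection{Memory}
Given a role box, let $W_Z$ be the set of words that reduce to some $r$ for which $\ran(r)\ci Z$ is an axiom. In every model, a path labelled by a word of $W_Z$ ends in $Z$. A word of $W_Z$ is \emph{minimal} if none of its proper suffixes is in $W_Z$. The \emph{memory} of the role box is the supremum of the lengths of minimal words, over all $Z$. We set it to 1 if there are no range restrictions.

Memory 1 means that $r\in W_Z$ implies $r_k\in W_Z$ for each inclusion $r_1\circ\dots\circ r_k\ci r$, as an induction on reductions shows. This is the condition of \cite{BBL08}. Role box (\ref{uncle}) has memory~2. Role box (\ref{place}) has infinite memory, since every word $\mathsf{locatedIn}\;\mathsf{partOf}^{\,j}$ is minimal.

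The memory exceeds $d$ exactly if, for some $Z$, some word of length $d$ is a suffix of a word of $W_Z$ but has no suffix in $W_Z$. Since $W_Z$ is context-free, this can be tested in polynomial time for fixed $d$.

\subsection{Profiles}
A \emph{profile} is a nonempty class of role boxes closed under the following operations.
\begin{itemize}
\item[(P1)] Injective renaming, and union of role boxes that share no names.
\item[(P2)] Adding inclusions $s\ci r_1,\dots,s\ci r_j$ for a new role name $s$ and any other role names $r_i$.
\end{itemize}
It is \emph{full} if it is also closed under
\begin{itemize}
\item[(P3)] adding any finite set of role inclusions whose right sides do not occur in the given role box.
\end{itemize}
The memory of a profile is the supremum of the memories of its members.

The role boxes without range restrictions form a full profile, which gives \ELpp\ itself. So do the role boxes of memory at most $d$. Indeed, (P1) and (P3) leave each $W_Z$ unchanged up to renaming, and (P2) only allows letters of its words to be replaced by $s$.

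\subsection{Machines}
A \emph{machine} has a state and an array of cells, all holding natural numbers. In one step it applies a fixed polynomial-time function to the state and the content of the current cell. This gives a new state, a new content, and the address of the next cell. Two designated states halt, accepting and rejecting respectively. Runs start at cell 0, and unused cells hold 0. The \emph{width} of a run is the largest bit length of a state, content or address in it. The description of a machine includes a polynomial time bound for its transition function.

An \emph{algorithm} is a machine that starts with an instance in its cells and has width $(\log n)^{O(1)}$. This covers deterministic word RAMs with $O(\log n)$-bit words and any finite set of polynomial-time instructions. An algorithm for a profile only has to be correct on instances whose role box belongs to that profile.

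\section{The Reasoner}
Fix $d\ge1$. Our reasoner for memory at most $d$ has three parts. Normalization simplifies the instance, saturation derives facts about elements that record their last $d$ steps, and subsumption checking reads off the answer.

\subsection{Normalization}
With linear overhead \cite{BBL05}, we make the query $A\ci B$ relate two concept names and give every concept inclusion one of the forms
\[X\ci Y,\qquad X_1\sqcap X_2\ci Y,\qquad \exists r.X\ci Y,\qquad X\ci\exists r.Y.\]
Here $X$, $X_i$ and $Y$ are \emph{basic}: concept names, nominals, $\top$ or $\bot$. Axioms of the last form are \emph{existential}. The role box is unchanged. We also add a fresh individual name $o_A$.

\subsection{Saturation}
A \emph{trace} is a nonempty word of length at most $d$ whose symbols are existential axioms, except that the first may be an individual name. For a trace $x$ and an existential axiom $\sigma$, let $x\cdot\sigma$ be $x\sigma$ with its first symbol removed if its length exceeds $d$.

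We derive facts $X(x)$, $E_r(x,y)$ and $r(x,y)$ about traces by the following rules.
\begin{enumerate}
\item Derive $A(o_A)$, and derive $\top(o)$ and $\{o\}(o)$ for each individual name $o$.
\item If $\sigma$ is $X\ci\exists r.Y$ and $y=x\cdot\sigma$, then from $X(x)$ derive $E_r(x,y)$, $\top(y)$ and $Y(y)$.
\item From $E_r(x,y)$ and $\{o\}(y)$ derive $E_r(x,o)$. From $X(y)$ and $\{o\}(y)$ derive $X(o)$.
\item From $E_r(x,y)$ derive $r(x,y)$. Close the facts $r(x,y)$ under the role inclusions.
\item Apply the non-existential concept inclusions as Horn rules. For example, $\exists r.X\ci Y$ derives $Y(x)$ from $r(x,y)$ and $X(y)$.
\item If $\ran(r)\ci Z$ is an axiom, then from $r(x,y)$ derive $Z(y)$.
\end{enumerate}

\subsection{Subsumption Checking}
The reasoner answers yes if it derives $B(o_A)$ or some fact $\bot(x)$.

There are $N=O(n^d)$ traces. After splitting long role inclusions with auxiliary binary predicates, there are $O(nN^2)$ possible facts and $O(nN^3)$ ground rules. Forward chaining is linear in the size of the ground rules \cite{DG84}, so the running time is $O(n^{3d+1})$.

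\section{Proving Correctness}
We state the specification of the reasoner and then prove its two directions.

\begin{theorem}[Correctness]\label{upper}
For fixed $d$, the reasoner decides subsumption over role boxes of memory at most $d$ in time $O(n^{3d+1})$.
\end{theorem}

\subsection{Soundness}
Let $\I$ be a model and $a\in A^\I$, and put $o_A^\I=a$. For a trace $x$ with axioms $X_i\ci\exists r_i.Y_i$, $1\le i\le j$, consider the paths in $\I$ of length $j$ whose $i$th edge is an $r_i$-edge into $Y_i^\I$. If $x$ begins with an individual name $o$, require the path to start at $o^\I$. Let $\sem{x}$ be the set of endpoints of these paths. In particular, $\sem{o}=\{o^\I\}$.

We prove two invariants by induction on derivations.
\begin{itemize}
\item[(a)] If $X(x)$ is derived, then $\emptyset\ne\sem{x}\subseteq X^\I$.
\item[(b)] If $E_r(x,y)$ or $r(x,y)$ is derived, then $\sem{x}\neq\emptyset$ and every element of $\sem{x}$ has an $r$-successor in $\sem{y}$.
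\end{itemize}
Rules 1, 4 and 5 preserve them directly. In Rule~2, each element of $\sem{x}$ has an $r$-successor in $Y^\I$, and this successor lies in $\sem{x\cdot\sigma}\subseteq Y^\I$. In Rule~3, the premise $\{o\}(y)$ gives $\sem{y}=\sem{o}$.

In Rule~6, the premise comes from a path of earlier $E$-facts with label in $W_Z$. Since the memory is at most $d$, this path has a final part $x_0,\dots,x_j=y$ with $j\le d$ and label $r_1\cdots r_j\in W_Z$. By (b), $\sem{y}$ is nonempty. It suffices to show that each of its elements ends an $r_1\cdots r_j$-path in $\I$.

An $E$-fact that does not end in an individual name was made by Rule~2. So if none of $x_1,\dots,x_j$ is an individual name, then $y$ ends with $j$ axioms whose roles are $r_1,\dots,r_j$, and we are done. Otherwise let $x_i=o$ be the last individual name among them. Then $y=o\,\sigma_{i+1}\cdots\sigma_j$, where the axioms have roles $r_{i+1},\dots,r_j$. No symbol has been removed, because $j-i+1\le d$. Thus every element of $\sem{y}$ is reached from $o^\I$ along $r_{i+1}\cdots r_j$. By (b), $o^\I$ itself ends an $r_1\cdots r_i$-path. This proves the invariants.

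If $B(o_A)$ is derived, (a) gives $a\in B^\I$. If some $\bot(x)$ is derived, (a) shows that $A$ is empty in every model. Either way the instance is positive.

\subsection{Completeness}
Suppose the answer is no. By Rules 1 and 3, the facts $\{o\}(o')$ define an equivalence on individual names. Choose representatives, with $o_A$ among them. Take as domain these representatives and all traces $x$ for which $\top(x)$ but no $\{o\}(x)$ is derived. Interpret each individual name by its representative, and concept and role names by the derived facts on this domain.

Each basic concept $X$ then holds at exactly those $x$ in the domain with $X(x)$. Rules 4--6 give all non-existential axioms. For an existential axiom, Rule~2 provides a witness. If the witness is outside the domain, it satisfies some $\{o\}$, and at most two rounds of Rule~3 transfer its incoming edge and its concepts to the representative of $o$. So we have a model in which $o_A$ belongs to $A$ but not to $B$. \qed

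\section{Constructing Hard Instances}
The construction has three parts. Simulation turns a run of a machine into a short Horn program over a Boolean cube. Encoding turns that program into role inclusions over a graph with $d$ coordinates. Unravelling presents this graph by a CBox whose size is about the $d$th root of the number of vertices.

\subsection{Simulation}
A \emph{cube program} of dimension $L$ consists of initial facts $P(0)$ and rules
\[P(x)\wedge Q(x)\to R(x),\qquad P(x)\to Q(x\oplus e),\]
where $x$ ranges over $\{0,1\}^L$ and each \emph{offset} $e\in\{0,1\}^L$ is a constant. It \emph{accepts} if it derives a distinguished predicate $\Acc$ at every point. It \emph{rejects} if it derives $\Acc$ nowhere.

\begin{lemma}[Simulation]\label{sim}
From a machine $M$, numbers $w$ and $L$, and a state $s<2^w$, one can compute a cube program of dimension $L$ with the following property. If $M$, started in state $s$ with all cells zero, halts within $2^L/(4w+4)$ steps and with width at most $w$, then the program accepts or rejects as $M$ does. For fixed $M$, the computation takes time polynomial in $w+L$.
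\end{lemma}

\begin{proof}
In this proof, ``short'' means of length polynomial in $w+L$.

\emph{Single-use memory.} Store the cells at the leaves of a binary trie of depth $w$, where absent subtrees stand for zeros. Each node has an address in $\{0,1\}^{L-1}$, and inner nodes hold the addresses of their children. A controller with a short state keeps the address of the root and the next unused address. To perform a step of $M$, it \emph{gets} the existing nodes on the path to the current cell and applies the transition function. It then \emph{puts} $w+1$ updated nodes at unused addresses, from the leaf upwards.

The old path is now unreachable. So each address is put at most once and got at most once, in that order. There are at most $2^{L-1}$ requests, numbered $t=0,1,\dots$. The \emph{target} $a_t\in\{0,1\}^L$ of request $t$ is its address followed by 0 for a put and by 1 for a get. Targets are pairwise distinct.

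\emph{Disjoint routes.} For $0\le j\le L$, let the \emph{rank} $\rho_t^j$ be the number of $t'<t$ such that $a_{t'}$ and $a_t$ share their first $j$ bits. Then $\rho_t^j<2^{L-j}$. Let $x_t^j$ consist of these $j$ bits followed by $\rho_t^j$, written with $L-j$ bits. Thus $x_t^0=t$ and $x_t^L=a_t$. For $0\le i<L-j$, obtain $x_t^{j,i}$ from $x_t^j$ by replacing its last $i$ bits with those of $x_t^{j+1}$.

A \emph{register} is a pair of a name and a point of the cube. The \emph{route} of request $t$ lists the registers
\[\bigl((j,i,c),\;x_t^{j,i}\bigr),\qquad c=\text{bit $j+1$ of }a_t,\]
in lexicographic order of $(j,i)$. Consecutive points differ in at most one bit, and so do the last point and $a_t$.

Different routes are disjoint. Suppose that requests $t<t'$ share a register named $(j,i,c)$. Their targets then share $j+1$ leading bits, and their ranks $\rho^j$ agree outside the last $i$ bits. Hence
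\[0<\rho_{t'}^{j+1}-\rho_t^{j+1}\le\rho_{t'}^j-\rho_t^j<2^i.\]
But their ranks $\rho^{j+1}$ agree in the last $i$ bits, so the first difference is divisible by $2^i$. This is a contradiction.

\emph{A token.} We execute the requests by moving a token, which is a short word written into each register that it visits. It holds its own location, the state of the controller, the ranks found so far for the current request, and any fetched node. For request $t$ it starts in $(\mathit{home},t)$, follows the route, and enters $(\mathit{target},a_t)$. It then retraces the route through registers with primed names and enters $(\mathit{home},t+1)$. On the way it does two things.
\begin{itemize}
\item At the register named $(j,0,c)$ it needs the numbers $n_0,n_1$ of earlier targets that extend the first $j$ bits of $a_t$ by 0 and by 1. If $\rho_t^j=0$, both are zero. Otherwise it reads them from $(\mathit{count}_j,x_t^j-1)$, where the previous request with this prefix left them. It sets $\rho_t^{j+1}=n_c$, increments $n_c$, and writes the pair to $(\mathit{count}_j,x_t^j)$.
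\item At the target $a0$ of a put, it writes the node to $(\mathit{data},a0)$. At the target $a1$ of a get, it reads that register.
\end{itemize}
When the controller has halted, the token stops in its home register. If the run accepted, it first writes to the register named $\mathit{accept}$ at the same point.

Every register is written at most once and is read only after being written. Each move reads at most one other register, which is determined by the token. A move that reads none is regarded as reading the token's own register. The offset from the token to any register read or written is zero, a unit vector, or a vector $0^{L-h}1^h$. There are polynomially many names, and each move is computable in polynomial time. Pad all words to one short length.

\emph{The rules.} Introduce a predicate $[\lambda,j,c]$, intended to hold at $x$ if $(\lambda,x)$ is written and its $j$th bit is $c$. The initial facts describe the token in $(\mathit{home},0)$.

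For each name $\lambda$ that carries tokens, all names $\mu,\nu$, and all offsets $e,e'$ as above, define a partial function $F$. The value $F(y,z)$ is defined if the token $y$ reads the name $\mu$ at offset $e$ and, on finding $z$, writes to the name $\nu$ at offset $e'$. Its value is the word written. Take a polynomial-size circuit of binary gates that computes $F$ and a flag saying whether it is defined. Arrange that both $y$ and $z$ have an input with a path to the flag.

For each gate or input $g$ of this circuit, introduce predicates $[g,0]$ and $[g,1]$. Add rules that copy the bits of $(\lambda,x)$ and $(\mu,x\oplus e)$ to the inputs at $x$. For each gate, add one conjunction rule per row of its truth table. Conjoin each output value with the flag value 1, and copy the result to the corresponding bit of $(\nu,x\oplus e')$. Finally, let every bit predicate of $\mathit{accept}$ imply $\Acc$, and let $\Acc$ spread along unit offsets.

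Induction along the run shows that all intended register facts are derived. For the converse, let $[g,c]$ hold at $x$ if the registers feeding $g$ are written and $g$ evaluates to $c$. If a flag has value 1, then both registers are written. The first holds a token of the run that reads the second, so that token really writes $F(y,z)$. The intended facts are therefore closed under the rules, and no other register facts are derived. So $\Acc$ is derived everywhere if $M$ accepts, and nowhere if it rejects.
\end{proof}

\subsection{Encoding}
A \emph{product graph} of dimension $d$ has vertex set $\Sigma^d$, a start vertex, and finitely many labels. Each label $f$ comes with tables of partial functions $f_1,\dots,f_d$ on $\Sigma$. An $f$-edge leads from $(x_1,\dots,x_d)$ to $(f_1(x_1),\dots,f_d(x_d))$ whenever all these values are defined. In particular, any single pair of vertices can be the edge set of a label.

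From now on $d$ is fixed, $b$ tends to infinity, and $\ell=b^2$.

\begin{lemma}[Encoding]\label{enc}
Given a cube program of dimension $(2d+1)\ell$ and size polynomial in $\ell$, one can compute in time $2^{\ell+o(\ell)}$
\begin{itemize}
\item a product graph of dimension $d$ with $|\Sigma|\le2^{\ell+o(\ell)}$ and $2^{o(\ell)}$ labels, and
\item role inclusions over the labels and further role names, including a role $\mathit{acc}$,
\end{itemize}
with the following property. If the program accepts, some walk from the start vertex has a label that reduces to $\mathit{acc}$. If it rejects, there is no such walk.
\end{lemma}

\begin{proof}
\emph{Triangles.} Behrend's construction \cite{Be46} gives, in time polynomial in $m$, a set $S\subseteq[m]=\{1,\dots,m\}$ of size at least $m\,2^{-O(\sqrt{\log m})}$ in which $s'+s''=2s$ implies $s'=s''=s$. Choose $m=2^{b+O(\sqrt b)}$ with $m|S|\ge 2^{2b}$. Assign distinct pairs $(a,s)\in[m]\times S$ to the elements $h$ of $H=\{0,1\}^{2b}$, and put
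\[\alpha(h)=a,\qquad \beta(h)=a+s,\qquad \gamma(h)=a+2s.\]
Any two of these values determine $h$. Moreover,
\begin{equation}\label{tri}
\alpha(h')=\alpha(h),\quad \beta(h')=\beta(h''),\quad \gamma(h'')=\gamma(h)
\quad\Longrightarrow\quad h'=h''=h.
\end{equation}
Indeed, the premises give $s'+s''=2s$. So the second components agree, and then so do the first.

Let $k=db$ and $\Sigma=[3m]^b$, so that the vertex set is $[3m]^k$. Write a point of the cube as $(u,h)$ with $u\in\{0,1\}^\ell$ and $h\in H^k$. Apply $\alpha,\beta,\gamma$ coordinatewise. Then (\ref{tri}) also holds on $H^k$. We use roles $r_{P,u}$ and will ensure that, in the least closure of the graph,
\begin{equation}\label{inv}
r_{P,u}=\{(\alpha(h),\gamma(h)) : P(u,h)\text{ is derived}\}.
\end{equation}

The start vertex is $\alpha(0)$. A label $z$ has the single edge $(\alpha(0),\gamma(0))$. For $i\in[k]$ and $p,q\in[3m]$, a label $c_{i,p,q}$ applies to the vertices whose $i$th coordinate is $p$ and changes that coordinate to $q$.

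\emph{Rewriting a role.} Let $\varphi_1,\dots,\varphi_k$ be partial functions on $[3m]^2$. To \emph{rewrite $r$ into $r'$} by them, put $r_0=r$ and $r_k=r'$, take new roles $r_1,\dots,r_{k-1}$, and add
\[c_{i,p',p}\circ r_{i-1}\circ c_{i,q,q'}\ci r_i\qquad\text{whenever }\varphi_i(p,q)=(p',q').\]
Stage $i$ applies $\varphi_i$ to the $i$th coordinates of a pair and leaves the other coordinates alone. So these inclusions add to $r'$ exactly the coordinatewise images of those pairs of $r$ on which all $\varphi_i$ are defined.

\emph{Translating the program.} For each initial fact $P(0)$, add $z\ci r_{P,0}$.

For each rule $P(x)\to Q(x\oplus e)$, write $e=(e',e_1,\dots,e_k)$. For each $u$, rewrite $r_{P,u}$ into $r_{Q,u\oplus e'}$ by
\[\varphi_i(\alpha(h),\gamma(h))=(\alpha(h\oplus e_i),\gamma(h\oplus e_i))\qquad(h\in H).\]

For each rule $P(x)\wedge Q(x)\to R(x)$ and each $u$, take new roles $t_1,t_2,t_3$ and proceed as follows.
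\begin{enumerate}
\item Rewrite $r_{P,u}$ into $t_1$ by $(\alpha(h),\gamma(h))\mapsto(\alpha(h),\beta(h))$.
\item Rewrite $r_{Q,u}$ into $t_2$ by $(\alpha(h),\gamma(h))\mapsto(\beta(h),\gamma(h))$.
\item Add $t_1\circ t_2\ci t_3$.
\item Rewrite $t_3$ into $r_{R,u}$ by the identity on the pairs $(\alpha(h),\gamma(h))$.
\end{enumerate}
The pairs in $t_3$ are the pairs $(\alpha(h'),\gamma(h''))$ such that $P(u,h')$ and $Q(u,h'')$ are represented and $\beta(h')=\beta(h'')$. By (\ref{tri}), step~4 keeps exactly those with $h'=h''$.

Each group of inclusions therefore has exactly the effect of its rule, and (\ref{inv}) follows by induction in both directions. Put $\mathit{acc}=r_{\Acc,0}$.

Finally, $|\Sigma|=2^{b^2+O(b^{3/2})}$, and there are $2^{O(b)}$ labels. Each rule and each of the $2^\ell$ values of $u$ contribute $2^{O(b)}$ inclusions.
\end{proof}

\subsection{Unravelling}
We now store a vertex of a product graph $G$ in the last $d$ roles of a path, and use range restrictions to read it back. Suppose first that a role box $\R$ has a minimal word $q_1\cdots q_d\in W_Z$. We define a CBox $\C_G$.

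For each $i\in[d]$ and $x\in\Sigma$, take a disjoint copy of $\R$, and mark its names with the superscript $i,x$. Read the index $i$ in superscripts modulo $d$. Let $*$ be an extra label. For every label $f$, including $*$, and all $i$ and $x$, add
\begin{gather*}
p_i\ci q_j^{\,i-j+1,x}\quad(2\le j\le d),\\
s_{f,i,x}\ci q_1^{\,i,x},\qquad s_{f,i,x}\ci p_i,\qquad s_{f,i,x}\ci m_{f,i},
\end{gather*}
where $p_i$, $s_{f,i,x}$ and $m_{f,i}$ are new roles. This role box arises from $\R$ by (P1) and (P2). We say that an $s_{f,i,x}$-edge has \emph{phase} $i$ and \emph{value} $x$.

Let $(v_1,\dots,v_d)$ be the start vertex. Take new concept names $A$, $B$ and $B_{f,i}$ for $1<i\le d$, and put $B_{f,1}=B_{f,d+1}=B$. The concept inclusions are
\begin{align}
A&\ci\exists s_{*,1,v_1}.\cdots\exists s_{*,d,v_d}.B,\label{start}\\
B_{f,i}\sqcap Z^{i,x}&\ci\exists s_{f,i,f_i(x)}.B_{f,i+1}
\qquad(f\ne*,\ f_i(x)\text{ defined}).\label{step}
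\end{align}
Write $\bar f$ for $m_{f,1}\circ\dots\circ m_{f,d}$, and $\exists\bar f.C$ for the corresponding nested restriction.

For $d=1$ we use a variant that needs no $\R$. We omit the role box and write $\exists m_{f,1}.(B\sqcap Z^{1,y})$ in place of $\exists s_{f,1,y}.B$.

Let $U$ be the unravelling of $G$. Its nodes are the walks from the start vertex, and an $f$-edge leads from a walk to its extension by an $f$-edge.

\begin{lemma}[Unravelling]\label{unr}\leavevmode
\begin{enumerate}
\item For every model $\I$ of $\C_G$ and every $a\in A^\I$, there is a map from $U$ to $\I$ that sends the root to a $\bar*$-successor of $a$ and every $f$-edge into $\bar f^{\,\I}$.
\item There is a model of $\C_G$ that contains $U$, in which $\bar f$ is exactly the set of $f$-edges of $U$ for each $f\ne*$, and in which some element of $A$ has the root of $U$ as its only $\bar*$-successor.
\end{enumerate}
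\end{lemma}

\begin{proof}
Form a tree of $s$-edges. It starts with the block of $d$ edges in (\ref{start}). After each complete block with values $x_1,\dots,x_d$, attach for each label $f\neq*$ a new block
\[s_{f,1,f_1(x_1)}\cdots s_{f,d,f_d(x_d)},\]
cut off before the first undefined value. The ends of the complete blocks are the nodes of $U$. Let $A$ hold at the root of the tree and $B$ at the nodes of $U$. For $1<i\le d$, let $B_{f,i}$ hold after $i-1$ edges of an $f$-block. Close minimally under the role box.

Consider a node in $B_{f,i}$. Its last $d$ edges have phases $i,i+1,\dots,i+d-1$ modulo $d$. The first of them has the value $x_i$ from the most recent complete block. We claim that $Z^{i,x}$ holds at this node exactly if $x=x_i$.

The last $d-1$ edges enter the copy $(i,x)$ only as $q_2,\dots,q_d$, respectively. If $x=x_i$, the preceding edge enters it as $q_1$, so $Z^{i,x}$ holds. If $x\ne x_i$, that edge does not enter the copy at all. Any path that ends here and contributes to the copy then spells a proper suffix of $q_1\cdots q_d$. By minimality, no such suffix is in $W_Z$. This proves the claim. In the variant for $d=1$, we label the edges by $m_{f,1}$ and take the claim as the definition of $Z^{1,x}$.

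By the claim, the tree satisfies (\ref{step}), which gives part~2. For part~1, map the tree into $\I$ by induction on depth, preserving its edges and the concepts $B_{f,i}$. Axiom (\ref{start}) maps the first block. The image of a node in $B_{f,i}$ lies in $Z^{i,x_i}$, because of its last $d$ edges or, in the variant, because of the filler. So (\ref{step}) supplies images for its children.
\end{proof}

\section{Proving the Lower Bounds}
We now combine the three parts and apply them to the reasoner itself.

\begin{theorem}[Lower bounds]\label{lower}
Let $\Prof$ be a profile. Suppose that $d=1$, or that some member of $\Prof$ has a minimal word of length $d$. Put $\kappa=2d+1$ if $\Prof$ is full, and $\kappa=d+1$ otherwise. Then for every $\varepsilon>0$, no deterministic algorithm decides subsumption for $\Prof$ in time $O(n^{\kappa-\varepsilon})$. This holds even without nominals and $\bot$.
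\end{theorem}

\subsection{From Programs to Instances}
Take a cube program of dimension $\kappa\ell$ and size polynomial in $\ell$. In time $2^{\ell+o(\ell)}$ we build an instance over $\Prof$ that is positive if the program accepts and negative if it rejects. Both constructions below use a graph $G$ with $|\Sigma|\le2^{\ell+o(\ell)}$ and $2^{o(\ell)}$ labels, so $\C_G$ has size at most $2^{\ell+o(\ell)}$. For $d=1$, we include an unused copy of some member of $\Prof$, so that the role box of $\C_G$ belongs to $\Prof$ in this case too.

\paragraph{Exponent $2d+1$}
Apply Lemma~\ref{enc}. To $\C_G$ add its role inclusions and the inclusions $\bar f\ci f$ for all labels $f$ of $G$. All their right sides are new, so (P3) applies. The query is
\[A\ci\exists\bar*.\exists\mathit{acc}.\top.\]
If the program accepts, Lemma~\ref{unr}(1) carries the walk of Lemma~\ref{enc} into every model, so the instance is positive. If it rejects, close the model of Lemma~\ref{unr}(2) minimally under the new inclusions. The root of $U$ gets no $\mathit{acc}$-successor, so the query fails.

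\paragraph{Exponent $d+1$}
Let $\Sigma=\{0,1\}^\ell$, and write points as $(u,v)\in\Sigma\times\Sigma^d$. The graph has start vertex $0$ and a label $z$ with the single edge $(0,0)$. For each offset $e=(e',e'')$ in the program, it has a label $f_e$ with the edges $(v,v\oplus e'')$. To $\C_G$ add, for all $u\in\Sigma$,
\begin{align*}
\exists\bar z.\top&\ci P_0 &&\text{for each initial fact }P(0),\\
P_u\sqcap Q_u&\ci R_u &&\text{for each rule }P(x)\wedge Q(x)\to R(x),\\
\exists\bar f_e.P_u&\ci Q_{u\oplus e'} &&\text{for each rule }P(x)\to Q(x\oplus e).
\end{align*}
The query is $A\ci\exists\bar*.\Acc_0$.

If $P(u,v)$ is derived, then the map of Lemma~\ref{unr}(1) sends every walk ending at $v$ into $P_u$, by induction on the derivation. So acceptance makes the instance positive. In the model of Lemma~\ref{unr}(2), interpret $P_u$ as the set of walks ending at some $v$ for which $P(u,v)$ is derived. This satisfies the new inclusions, and it refutes the query if the program rejects.

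\subsection{Diagonalization}
Let $M_0$ be a correct algorithm for $\Prof$, of width $O(\log^c n)$ for an integer $c\ge1$. Define a machine $D$. It starts in a state $s$ that codes a pair $(M,b)$, where $M$ is the description of a machine, and acts as follows.
\begin{enumerate}
\item It sets $\ell=b^2$, $L=\kappa\ell$ and $w=\ell^{c+1}$.
\item It computes the cube program of Lemma~\ref{sim} for $M$, $w$, $L$ and the same state $s$.
\item It turns this program into an instance as above.
\item It runs $M_0$ on the instance, in a separate part of its array, and halts with the opposite answer.
\end{enumerate}
Run $D$ on $(D,b)$ for large $b$. The first three steps take time $2^{\ell+o(\ell)}$ and produce an instance of size at most $2^{\ell+o(\ell)}$. The whole run has width $O(\ell^c)\le w$.

Suppose the run halts within $2^L/(4w+4)$ steps. By Lemma~\ref{sim}, the instance is then positive exactly if $D$ accepts. But $D$ accepts exactly if $M_0$ calls the instance negative. This contradicts the correctness of $M_0$.

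So the run is longer. Since $\kappa\ge2$, the first three steps are negligible, and $M_0$ takes at least $2^{\kappa\ell-o(\ell)}$ steps on this instance. This rules out time $O(n^{\kappa-\varepsilon})$ and proves Theorem~\ref{lower}. \qed

\subsection{Consequences}
\begin{corollary}[Dichotomy]\label{dich}
Subsumption for a profile, in \ELpp\ without concrete domains, is decidable in deterministic polynomial time if and only if the profile has finite memory.
\end{corollary}
\begin{proof}
Finite memory is covered by Theorem~\ref{upper}. If the memory is infinite, the members of the profile have arbitrarily long minimal words. Theorem~\ref{lower} then excludes every exponent.
\end{proof}

\begin{corollary}\label{cubic}
Let $\varepsilon>0$. No deterministic algorithm decides subsumption in \EL\ with unrestricted role inclusions, and hence in \ELpp, in time $O(n^{3-\varepsilon})$. None decides subsumption in \EL\ with general concept inclusions, and hence in OWL~2 EL, in time $O(n^{2-\varepsilon})$.
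\end{corollary}
\begin{proof}
Use the two constructions with $d=1$, starting from the empty role box. The first uses no range restrictions, and the second uses no role axioms at all.
\end{proof}

\section{Evaluation}
We assess how close the bounds are and what they cover.

\subsection{Tightness}
The table gives our bounds on the optimal exponent of deterministic subsumption checking.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Role boxes & Lower bound & Upper bound\\
\hline
All without range restrictions (\ELpp) & 3 & 4\\
All of memory at most 2, including (\ref{uncle}) & 5 & 7\\
Any full profile of memory $d$ & $2d+1$ & $3d+1$\\
Any profile of memory $d$ & $d+1$ & $3d+1$\\
\hline
Any profile containing (\ref{place}) & \multicolumn{2}{c|}{not polynomial}\\
\hline
\end{tabular}
\end{center}
Memory thus determines the exponent of a full profile up to a factor below $3/2$. We do not determine it exactly.

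There is an obstacle to improving the simulation. A positive instance has a derivation of $O(n^{2d+1})$ facts, which can be checked in time nearly linear in its length. An efficient encoding of arbitrary runs of length $n^{2d+1+\varepsilon}$ would therefore give those runs certificates that can be checked polynomially faster than the runs themselves. We know of no such general speedup.

\subsection{Scope}
The lower bounds concern worst-case time and do not cover randomized algorithms. The exponent $2d+1$ uses recursive role inclusions, which \ELpp\ and VEL allow but the regularity condition of OWL~2 does not. The exponent $d+1$ and the dichotomy need only copies of a given role box and simple inclusions. They therefore also apply to profiles that respect that condition.

\section{Conclusion and Future Directions}
Among restrictions on role axioms that are closed under disjoint copies and new subroles, bounded memory is exactly what keeps \ELpp\ without concrete domains tractable. The condition used in OWL~2 EL is the first level of this hierarchy, and the exponent of deterministic reasoning grows linearly with the level. With unrestricted role inclusions, even the first level needs essentially cubic time.

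One next step is to extend Theorem~\ref{upper} to concrete domains and reflexive roles and to mechanize it. Another is to close the gap between the exponents 3 and 4 for \ELpp. It also remains to determine which profiles of infinite memory are decidable.

\end{document}
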